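\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ketbra}[2]{|#1\rangle\langle#2|}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\rF}{\mathrm{F}}

\title{Explicit decoders for known noise with the optimal\\ worst-case exponent of encoder calls}
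\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The decoders of Utsumi and Nakata recover quantum information with error $\sqrt{\epsilon}+\delta$ whenever the decoupling condition holds with error $\epsilon$. Their cost contains a noise-dependent factor that is typically exponential in the block length. In this paper, we construct two decoders with the same error guarantee and a cost bound free of this factor. Let an isometry encode $k$ qubits, with the help of $b$ ebits, into $n$ qubits. For any known noise, one of our decoders makes $2^{(n-|k-b|)/2}/\delta$ calls to the encoding unitary, its inverse, conjugate or transpose, up to a factor polynomial in the number of qubits and in $\log(1/\delta)$. If the noise acts independently on blocks of constant size, polynomially many other gates per call suffice. The construction nests one fixed-point amplitude amplification inside another. We also prove that, for constant $\delta\le1/4$, no decoder using the encoder as a black box has a smaller worst-case exponent. For Haar-random encoders on any memoryless channel, we determine the optimal black-box exponent at every net rate below the coherent information of the completely mixed input.
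\end{abstract}

\section{Introduction}
\label{sec:intro}

A quantum error correcting code is useful only if the receiver can carry out the recovery. The decoupling approach~\cite{DBWR} tells us when a recovery exists: the environment of the noise should be almost uncorrelated with the message. In that case the Petz recovery map works~\cite{BK}. Neither fact says how large a circuit the receiver needs.

Efficient circuits are known for particular pairs of codes and channels; see~\cite{MPPR} for a recent example. For general codes, the available tools rest on the quantum singular value transformation (QSVT)~\cite{GSLW}. Gily\'en et al.~\cite{GLMQW} used it to implement the Petz map. Utsumi and Nakata~\cite{UN} lowered the cost by extending the Yoshida--Kitaev (YK) decoder~\cite{YK} for the Hayden--Preskill protocol~\cite{HP} to arbitrary noise. Their \emph{generalized YK} and \emph{Petz-like} decoders apply QSVT-based fixed-point amplitude amplification (FPAA) to a dilation of the encoder followed by the noise. The number of iterations is governed by the dimensions of this dilation and by the smallest non-zero eigenvalue of the noisy state.

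Later work has refined this picture. Zhao and Xu~\cite{ZX} identified the ideal limit of these decoders with the Petz map and bounded the error by a spectrum-weighted loss. Utsumi, Nakata, Wang and Takagi~\cite{UNWT} implemented the Uhlmann transformation, and hence a decoder, at a cost linear in a rank. They showed this to be optimal when the purified states are given by black boxes. Cochran and Mantri~\cite{CM} proved that recovering one qubit from an $n$-qubit Haar-random encoding, after $m\le n/2$ qubits are erased, takes $\Omega(\min\{2^m,2^{n/16}\})$ queries.

These upper bounds all depend on the noise. In communication, however, the noise is usually known and simple, and the complicated object is the encoder. This leads to the question we study: \emph{how often must a decoder run the encoder if it knows the noise?}

In this paper, we determine the exponent of this number. Let an isometry encode $k$ qubits and halves of $b$ ebits into $n$ qubits. For every such encoder and every known noise, we attain the error $\sqrt\epsilon+\delta$ of~\cite{UN} with
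\begin{equation}
\label{eq:headline}
 2^{(n-|k-b|)/2}/\delta
\end{equation}
calls, up to a factor polynomial in the number of qubits and in $\log(1/\delta)$. For independent noise, each call is accompanied by polynomially many gates. For example, with a unitary encoder and independent Pauli noise, the factor $2^kp_{\min}^{-n/2}\ge 2^{k+n}$ of~\cite{UN} becomes $2^{\min\{k,b\}}$. The price is that $\log(1/\delta)$ is replaced by $1/\delta$. We show that some power of $1/\delta$ is unavoidable in a black-box bound that involves no minimum eigenvalue.

We then prove a lower bound, valid for every noise, on decoders that access the encoder as a black box. It shows that the exponent in Eq.~\eqref{eq:headline} is optimal in the worst case for all $n$, $k\ge1$ and $b$, and it removes the cutoff $2^{n/16}$ from~\cite{CM}. Combined with a finer form of our upper bound, it gives the exact exponent for Haar-random encoders on any memoryless channel, at net rates below the coherent information of the completely mixed input.

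The technical task is to implement the polar factor of a product of two operators, where one is a badly conditioned operator known from the noise and the other is an isometry built from the encoder. We do so with two nested FPAAs, and the range of singular values of the first operator enters only through its logarithm. Two ingredients come from numerical linear algebra: polar factors can be approximated by sums of resolvents~\cite{HiP}, and each term can be read off from an orthonormal basis of a graph subspace~\cite{NF}. The lower bound uses integration by parts on the unitary group, that is, a Schwinger--Dyson equation, as used in~\cite{Hastings} for a different purpose.

Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:results} presents the decoders and the bounds, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:summary} lists open questions.

\section{Preliminaries}
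\label{sec:prelim}

We describe the communication setting and collect the known results that we use.

\subsection{Notation}

All systems consist of qubits, $d_A$ is the dimension of a system $A$, and logarithms are to base two. A primed or hatted system is a copy of the original one. We write $\ket{\Phi}$ for the maximally entangled state in the computational basis, $\Phi$ for its projector, and $\pi$ for the completely mixed state. Conjugates and transposes refer to the computational basis. The operator norm is $\|\cdot\|$, and $\|\cdot\|_p$ is the Schatten norm. The number of one- and two-qubit gates needed for an operation is denoted by $\cC(\cdot)$.

If $X=\sum_i x_i\ketbra{u_i}{v_i}$ is a singular value decomposition and $f$ is odd, then $f(X)=\sum_i f(x_i)\ketbra{u_i}{v_i}$. In particular, $\sign(X)$ is the polar factor of $X$. Negative powers are taken on the support. For a state $\rho$ and an operator $\sigma\ge0$, we use the hypothesis testing quantity
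\begin{equation}
 h_\delta(\rho\|\sigma)=\min\big\{\tr[\Lambda\sigma]:\ 0\le\Lambda\le\bI,\ \tr[\Lambda\rho]\ge1-\delta^2/8\big\}.
\end{equation}

\subsection{Our setting}

The sender holds a $k$-qubit message $A$ with reference $R$, where $k\ge1$, and shares $b\ge0$ ebits $\ket\Phi^{BB'}$ with the receiver. The encoder is an isometry $V=U\ket0^F$, where $U$ is a unitary on the $n$-qubit system $C=ABF$. The noise $\cN^{C\to D}$ has a Stinespring isometry $V_\cN^{C\to DE}$ and a complementary channel $\bar\cN^{C\to E}$. A non-isometric encoder is covered by counting the qubits it discards as part of $C$ and letting the noise erase them.

The state before decoding and the recovery error of a decoder $\cD^{DB'\to R'}$ are
\begin{equation}
 \ket\omega^{REDB'}=V_\cN V\ket\Phi^{AR}\ket\Phi^{BB'},\qquad
 \Delta(\cD)=\tfrac12\big\|\Phi^{RR'}-\cD(\omega^{RDB'})\big\|_1 .
\end{equation}
We set $\nu=\log(d_Cd_Dd_E)$. We call the noise \emph{independent} if it is a tensor product of at most $n$ channels, not necessarily equal, each with $\cO(1)$ input and output qubits. We then take $V_\cN$ to be a product as well, with $\nu=\cO(n)$.

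A \emph{call} is a use of $U$, $U^\dag$, $U^*$ or $U^\sT$, possibly controlled. A \emph{black-box decoder} is a sequence of calls interleaved with quantum channels that do not depend on $U$. These channels may depend on $\cN$ in any way.

\subsection{Decoupling and the ideal decoder}

The \emph{decoupling condition} with error $\epsilon$ says that some state $\tau^E$ satisfies
\begin{equation}
\label{eq:dec}
 \|\omega^{RE}-\pi^R\otimes\tau^E\|_1\le\epsilon .
\end{equation}
For Haar-random $U$ and $\eta\in[0,1)$, the one-shot decoupling theorem~\cite{DBWR} gives
\begin{equation}
\label{eq:haar}
 \bE_U\big\|\omega^{RE}-\pi^R\otimes\bar\cN(\pi)\big\|_1\le 2^{(k-b-H^\eta_{\min}(C'|E))/2}+12\eta ,
\end{equation}
where the smooth min-entropy is that of $\bar\cN(\Phi^{CC'})$.

Given a Schmidt decomposition $\ket\omega=\sum_i\sqrt{\lambda_i}\ket{u_i}^{RE}\ket{v_i}^{DB'}$, define an operator from $DB'$ to $R'E'$ by
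\begin{equation}
\label{eq:Omega}
 \Omega=\sum_i\sqrt{\lambda_i}\ketbra{u_i^*}{v_i},\qquad\text{that is,}\quad
 \bra{\alpha,e}\Omega\ket{x,\beta}=\langle\alpha,e,x,\beta\ket\omega^* .
\end{equation}
Then $\Omega^\dag\Omega=\omega^{DB'}$ and $\Omega\Omega^\dag=(\omega^{RE})^*$.

\begin{lemma}[Ideal decoder~\cite{UN}]
\label{lem:ideal}
If Eq.~\eqref{eq:dec} holds, the marginal of $\sign(\Omega)\ket\omega$ on $RR'$ is within trace distance $\sqrt\epsilon$ of $\Phi^{RR'}$.
\end{lemma}

Indeed, $\sign(\Omega)\ket\omega$ is the canonical purification of $\omega^{RE}$. Its overlap with the canonical purification of $\pi\otimes\tau$, which has $\ket\Phi^{RR'}$ as a factor, is $\tr[\sqrt{\omega^{RE}}\sqrt{\pi\otimes\tau}]$. This is at least $1-\epsilon/2$ by the Powers--St\o rmer inequality~\cite{PS}, and pure states with overlap at least $1-\zeta$ are within trace distance $\sqrt{2\zeta}$.

The two decoders of~\cite{UN} approximate $\sign(\Omega)$. With $\lambda_{\min}$ the smallest non-zero $\lambda_i$, they reach $\Delta\le\sqrt\epsilon+\delta$ after
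\begin{equation}
\label{eq:UN}
 \cO\bigg(\sqrt{\frac{d_D}{d_B\lambda_{\min}}}\log\frac2\delta\bigg)
 \qquad\text{and}\qquad
 \cO\bigg(\sqrt{\frac{d_E}{d_A\lambda_{\min}}}\log\frac2\delta\bigg)
\end{equation}
iterations, respectively. Each iteration makes a constant number of calls.

\subsection{QSVT-based fixed-point amplitude amplification}

A unitary $G$ \emph{block-encodes} a contraction $X$ if $X=\bra0G\ket0$, where the input and output ancillas may differ in size. Adjoints, products and averages of block-encoded operators are block-encoded in the standard way~\cite{GSLW}.

\begin{lemma}[QSVT-based FPAA~\cite{GSLW}]
\label{lem:fpaa}
For a threshold $\theta\in(0,1)$ and an accuracy $\gamma\in(0,1/2)$, there is a real odd polynomial $Q$ of degree $t=\cO(\theta^{-1}\log(1/\gamma))$ with $|Q|\le1$ on $[-1,1]$ and $Q\ge1-\gamma$ on $[\theta,1]$. If a unitary $G$ on $w$ qubits block-encodes $X$, then $Q(X)$ is block-encoded with $\cO(t)$ uses of $G$ and $G^\dag$, $\cO(tw)$ other gates and $\cO(w)$ qubits. For any contractions $X$ and $X'$,
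\begin{equation}
\label{eq:robust}
 \|Q(X)-Q(X')\|\le4t\sqrt{\|X-X'\|}.
\end{equation}
\end{lemma}

\section{Main results}
\label{sec:results}

We construct the decoders in Sections~\ref{sec:factor} and~\ref{sec:construct}, state the lower bounds in Section~\ref{sec:lower}, and compare with earlier decoders in Section~\ref{sec:compare}.

\subsection{Separating the encoder from the noise}
\label{sec:factor}

From the encoder we form two isometries,
\begin{equation}
 K_1^{B'\to C'R'}=(V^{A'B'\to C'})^*\ket\Phi^{A'R'},\qquad
 K_2^{R'\to C'B'}=V^{R'\hat B\to C'}\ket\Phi^{\hat BB'} .
\end{equation}
From the noise we form two operators $Y_1^{DC'\to E'}$ and $Y_2^{E'C'\to D}$, with entries
\begin{equation}
 \bra eY_1\ket{x,c}=\frac{\bra{x,e}V_\cN\ket c^*}{\sqrt{d_B}},\qquad
 \bra xY_2\ket{e,c}=\frac{\bra{x,e}V_\cN\ket c}{\sqrt{d_A}} .
\end{equation}
The amplitudes of $\ket\omega$ are $(d_Ad_B)^{-1/2}\sum_c\bra{x,e}V_\cN\ket c\bra cV\ket{\alpha,\beta}$. Comparing entries, with identity factors left implicit, gives
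\begin{equation}
\label{eq:factor}
 \Omega=Y_1K_1,\qquad \Omega^\dag=Y_2K_2,\qquad
 Y_1Y_1^\dag=\frac{\bar\cN(\bI)^*}{d_B},\qquad Y_2Y_2^\dag=\frac{\cN(\bI)}{d_A}.
\end{equation}
These two factorizations correspond to the two post-selected protocols of~\cite{UN}. There, $Y_1$ and $Y_2$ are realized by post-selection on a dilation of the noise, and the amplification has to make up for the amplitude lost in that step. We use them differently.

\subsection{Construction of the nested decoders}
\label{sec:construct}

Both factorizations have the form $X=YK$, with an isometry $K:\cH_0\to\cH_1$ and a known operator $Y:\cH_1\to\cH_2$. For $\theta\in(0,1)$, let
\begin{equation}
 \Pi=KK^\dag,\qquad T=\Pi+\theta(\bI-\Pi),\qquad S=YT .
\end{equation}
We will see that $\sign(S)K$ is a good substitute for $\sign(X)$. For a scale $s>0$, define maps from $\cH_1$ to $\cH_1\oplus\cH_2$ by
\begin{equation}
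\label{eq:JM}
 J_s=\begin{pmatrix}s\bI\\ Y\end{pmatrix}(s^2\bI+Y^\dag Y)^{-1/2},\qquad
 M_s=\begin{pmatrix}\theta T^{-1}&0\\0&\theta\bI\end{pmatrix}J_s .
\end{equation}
The isometry $J_s$ does not involve the encoder. The singular values of $M_s$ lie in $[\theta,1]$ whatever $Y$ is, while the range of $M_s$ is the graph of $S/s$. The \emph{nested FPAA} exploits this in three steps.
\begin{enumerate}
 \item Apply the FPAA with threshold $\theta$ to $M_s$. This approximately block-encodes $\sign(M_s)$.
 \item Multiply the result by its adjoint and keep the block from $\cH_1$ to $\cH_2$. Average this block over $L$ scales $s$ that are consecutive powers of two.
 \item Apply the FPAA with threshold $2/(5L)$ to the average, and precede the whole circuit by $K$.
\end{enumerate}
The parameters are fixed in Section~\ref{sec:proofupper}. The \emph{nested YK decoder} runs this circuit for $(Y_1,K_1)$. The \emph{nested Petz-like decoder} runs the circuit for $(Y_2,K_2)$ backwards. Both start with ancillas in $\ket0$ and discard everything except $R'$ at the end. Neither uses post-selection.

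The costs are governed by
\begin{equation}
 \mu_1=\frac{h_\delta\big(\omega^{RE}\,\big\|\,\bI^R\otimes\bar\cN(\bI)\big)}{d_B},\qquad
 \mu_2=\frac{h_\delta\big(\omega^{DB'}\,\big\|\,\cN(\bI)\otimes\bI^{B'}\big)}{d_A}.
\end{equation}

\begin{theorem}[Performance of the nested decoders]
\label{thm:upper}
Let $U$ and $\cN$ satisfy the decoupling condition with error $\epsilon$. Let $\delta\in(0,1/2]$ and $\ell=\nu+\log(1/\delta)$. Given any number $\mu\ge\mu_1$, the nested YK decoder achieves
\begin{equation}
\label{eq:error}
 \Delta(\cD)\le\sqrt\epsilon+\delta
\end{equation}
with
\begin{equation}
\label{eq:calls}
 t=\cO\Big(\frac{\sqrt\mu}{\delta}\,\ell\log^2\frac\ell\delta\Big)
\end{equation}
calls to $U^*$ and $U^\sT$. Given any $\mu\ge\mu_2$, the nested Petz-like decoder achieves the same with calls to $U$ and $U^\dag$. All other operations depend only on $\cN$, $k$, $b$, $\delta$ and $\mu$. If the noise is independent, then
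\begin{equation}
\label{eq:gates}
 \cC(\cD)=\cO\big(t\,[\cC(U)+\mathrm{poly}(n,\log(1/\delta))]\big),
\end{equation}
and $\mathrm{poly}(n,\log(1/\delta))$ ancilla qubits suffice in addition to those used by $U$.
\end{theorem}

To bound $\mu_1$ and $\mu_2$, we may take the test $\Lambda$ to be the identity. We may also take the support projector, whose rank is at most $1/\lambda_{\min}$, and use $\bar\cN(\bI)\le d_D\bI$ and $\cN(\bI)\le d_E\bI$. These choices give
\begin{equation}
\label{eq:mubounds}
 \mu_1\le\min\Big\{2^{n+k-b},\ \frac{d_D}{d_B\lambda_{\min}}\Big\},\qquad
 \mu_2\le\min\Big\{2^{n-k+b},\ \frac{d_E}{d_A\lambda_{\min}}\Big\}.
\end{equation}
Thus $\sqrt{\mu_1}$ and $\sqrt{\mu_2}$ never exceed the square-root factors in Eq.~\eqref{eq:UN}. The first entries do not depend on the noise or on $U$, and choosing the smaller one yields the following.

\begin{corollary}[A bound for all encoders]
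\label{cor:upper}
For every noise $\cN$ and $\delta\in(0,1/2]$, there is a black-box decoder with
\begin{equation}
 t=\cO\big(2^{(n-|k-b|)/2}\,\delta^{-1}\ell\log^2(\ell/\delta)\big)
\end{equation}
calls that satisfies Eq.~\eqref{eq:error} for every $U$ and $\epsilon$ obeying Eq.~\eqref{eq:dec}. For independent noise, its circuit complexity is given by Eq.~\eqref{eq:gates}.
\end{corollary}

Without entanglement assistance, the exponential factor is $2^{(n-k)/2}$. For a code that maps a known list of unitary errors to orthogonal subspaces, this count is already obtained by Grover search~\cite{Grover} over the list. Corollary~\ref{cor:upper} needs no such structure. In particular, it applies to every capacity-achieving sequence of isometric encoders for a memoryless channel, with or without assistance.

\subsection{Lower bounds on the number of calls}
\label{sec:lower}

Let $\rF_0(\cN)$ be the best entanglement fidelity with which all of $C$ can be recovered without any coding:
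\begin{equation}
 \rF_0(\cN)=\max_{\cR^{D\to C}}\bra\Phi\,\cR\circ\cN(\Phi^{CC'})\,\ket\Phi ,
\end{equation}
where $\cR$ ranges over quantum channels.

\begin{theorem}[Fidelity of black-box decoders]
\label{thm:lower}
Let $\cN$ be any noise. Suppose that a black-box decoder makes $t_1$ calls to $U^*$ or $U^\sT$, and $t_2$ calls to $U$ or $U^\dag$. For Haar-random $U$, its average fidelity $\bar\rF=\bE_U\bra\Phi\cD(\omega^{RDB'})\ket\Phi$ satisfies
\begin{equation}
\label{eq:lower}
 \bar\rF\le4^{-k}+2t_1\,2^{-(n+k-b)/2}+2t_2\sqrt{\rF_0(\cN)} .
\end{equation}
\end{theorem}

If $m$ fixed qubits are erased, then $\rF_0=4^{-m}$. A constant advantage over $4^{-k}$ therefore requires
\begin{equation}
\label{eq:erasure}
 \Omega\big(\min\{2^m,\,2^{(n+k-b)/2}\}\big)
\end{equation}
calls. For $k=1$ and $b=0$, this is $\Omega(2^m)$ for all $m\le n/2$, which was shown in~\cite{CM} for $m\le n/16$ when all four types of call are allowed. For the Hayden--Preskill protocol, where $k+b=n$, it shows that the $\cO(2^k)$ iterations of the YK decoder are optimal whenever $m\ge k$. A suitable choice of $m$ matches Corollary~\ref{cor:upper}.

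\begin{corollary}[Worst-case optimality]
\label{cor:lower}
For all $k\ge1$, $b\ge0$ and $n\ge k+b$, there is an independent noise for which every black-box decoder guaranteeing $\Delta\le\sqrt\epsilon+1/4$ under Eq.~\eqref{eq:dec} makes at least $2^{(n-|k-b|)/2-8}$ calls.
\end{corollary}

For random codes, the two bounds agree channel by channel. Let $\cN=\cN_1^{\otimes N}$, and let $H_D$ and $H_E$ be the von Neumann entropies of $\cN_1(\pi)$ and $\bar\cN_1(\pi)$. Their difference $I=H_D-H_E$ is the coherent information of the completely mixed input.

\begin{theorem}[Optimal exponent for random codes]
\label{thm:iid}
Fix a channel $\cN_1$, an error $\delta\in(0,1/4]$ and a gap $a>0$. Let $k\ge1$, $k+b\le n$ and $k-b\le N(I-a)$. Let $t_{\rm opt}$ be the least number of calls of a black-box decoder with $\bE_U\Delta\le\delta$ for Haar-random $U$. Then, as $N\to\infty$,
\begin{equation}
\label{eq:iid}
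 \log t_{\rm opt}=\tfrac12\min\{n+k-b,\ n-NI\}+\cO(\sqrt N).
\end{equation}
The nested decoders attain this value.
\end{theorem}

Finally, the logarithmic dependence on $\delta$ in Eq.~\eqref{eq:UN} cannot survive the removal of $\lambda_{\min}$.

\begin{proposition}[Dependence on the accuracy]
\label{prop:delta}
For $n=3$, $k=1$, $b=0$ and erasure of the last qubit, every black-box decoder guaranteeing $\Delta\le\sqrt\epsilon+\delta$ under Eq.~\eqref{eq:dec} makes $\Omega(\delta^{-1/2})$ calls as $\delta\to0$.
\end{proposition}

\subsection{Comparison on concrete noise models}
\label{sec:compare}

We compare exponential factors, with $\delta$ constant or inverse polynomial in $n$. For exponentially small $\delta$, Eq.~\eqref{eq:UN} can be the better bound.

Table~\ref{tab} covers the examples of~\cite{UN}, where the encoder is unitary and hence $n-|k-b|=2\min\{k,b\}$. For Pauli noise and amplitude damping, the saving is at least a factor $2^n$. For erasure, Eq.~\eqref{eq:erasure} explains why none is obtained. Corollary~\ref{cor:upper} also shows that a unitary encoder of polynomial size with $k=\cO(\log n)$ has a decoder of polynomial size under any independent noise.

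\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{l|c|c|c}
 Noise & Generalized YK & Petz-like & Nested decoders\\ \hline
 Pauli, least probability $p_{\min}$ & $2^kp_{\min}^{-n/2}$ & $2^np_{\min}^{-n/2}$ & $2^{\min\{k,b\}}$\\
 Amplitude damping, rate $p\le1/2$ & $2^k(2/p)^{n/2}$ & $(4/p)^{n/2}$ & $2^{\min\{k,b\}}$\\
 Erasure of $m$ qubits & $2^k$ & $2^m$ & $2^{\min\{k,m\}}$
\end{tabular}
\caption{Exponential factors in the circuit complexity for $k+b=n$. The two middle columns are taken from~\cite{UN}.}
\label{tab}
\end{table}

The gain is not merely due to ignoring small eigenvalues. In the setting of Theorem~\ref{thm:iid}, suppose that we grant the earlier bounds the replacement of all dimensions, ranks and eigenvalues by their typical values. The exponents in Eq.~\eqref{eq:UN} become $\frac12(NH_D+NH_E+k-b)$ and $NH_E$, and the rank bound of~\cite{UNWT} gives $k+NH_E$. The two exponents in Eq.~\eqref{eq:iid} are smaller than the first two of these by
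\begin{equation}
 \tfrac12(NH_D+NH_E-n).
\end{equation}
This is half the mutual information between $D$ and $E$ for the completely mixed input, so it is linear in $N$ unless these systems are uncorrelated. For a unital channel, it halves the exponent of the Petz-like decoder.

\section{Proofs}
\label{sec:proofs}

We analyze the decoders in Section~\ref{sec:proofupper}, prove the lower bounds in Section~\ref{sec:prooflower}, and combine the two in Section~\ref{sec:proofiid}.

\subsection{Proofs: the nested decoders}
\label{sec:proofupper}

Let $X=YK$ be either factorization in Eq.~\eqref{eq:factor}, with the identity factors included in $Y$ and $K$. Put $\rho=XX^\dag$ and $W=\sign(X)$. Then $\rho$ is a state, and both $\|Y\|^2$ and $\dim\cH_2$ are at most $2^\nu$. Conjugating both arguments does not change $h_\delta$, so in either case the assumption on $\mu$ reads
\begin{equation}
\label{eq:mu}
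 \mu\ge h_\delta(\rho\|YY^\dag).
\end{equation}
As $YY^\dag\ge\rho$, we have $\mu\ge1-\delta^2/8$. By Eq.~\eqref{eq:mubounds}, we may assume $\mu\le4^n$. We choose
\begin{equation}
 \theta=\frac{\delta}{2\sqrt\mu}<1,\qquad \gamma=\frac{\delta^2}{20},\qquad x_0=\gamma\,2^{-\nu/2}.
\end{equation}
The scales start at the largest power of two not exceeding $x_0$. Their number $L$ is the least power of two for which the last scale is at least $2^{\nu/2}$. Thus $L=\cO(\ell)$. We first assume that $J_s$ is applied exactly.

\subsubsection{The operator realized by the nested FPAA}

Since $\theta T^{-1}=\theta\Pi+(\bI-\Pi)$, the diagonal matrix in Eq.~\eqref{eq:JM} has eigenvalues in $\{\theta,1\}$. As $J_s$ is an isometry, all singular values of $M_s$ lie in $[\theta,1]$. Substituting $v=Tw$ shows that the range of $M_s$ is
\begin{equation}
 \{(sT^{-1}v,\,Yv):v\in\cH_1\}=\{(sw,\,Sw):w\in\cH_1\}.
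\end{equation}
The projector onto this range is
\begin{equation}
 P_s=\sign(M_s)\sign(M_s)^\dag=\begin{pmatrix}s\bI\\ S\end{pmatrix}(s^2\bI+S^\dag S)^{-1}\begin{pmatrix}s\bI& S^\dag\end{pmatrix}.
\end{equation}
Its block from $\cH_1$ to $\cH_2$ is $sS(s^2\bI+S^\dag S)^{-1}$. The average of these blocks over the scales is therefore $f(S)$, where
\begin{equation}
 f(x)=\frac1L\sum_s\frac{sx}{s^2+x^2}.
\end{equation}
We have $0\le f(x)\le1/2$ for $x\ge0$. For each $x\in[x_0,2^{\nu/2}]$, some scale satisfies $s\le x\le2s$, and hence $f(x)\ge2/(5L)$.

Let $Q_{\rm out}$ be the polynomial of Lemma~\ref{lem:fpaa} with threshold $2/(5L)$ and accuracy $\gamma$. Its degree is $t_{\rm out}=\cO(\ell\log(1/\delta))$. The function $g=Q_{\rm out}\circ f$ satisfies
\begin{equation}
\label{eq:g}
 |g|\le1,\qquad g(x)\ge1-\gamma\quad\text{for }x_0\le x\le\|S\|,
\end{equation}
because $\|S\|\le\|Y\|\le2^{\nu/2}$.

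Let $Q_{\rm in}$ be the polynomial with threshold $\theta$ and accuracy $\gamma'=\gamma^2/(32t_{\rm out}^2)$. Its degree is $t_{\rm in}=\cO(\theta^{-1}\log(\ell/\delta))$. Then $Q_{\rm in}(M_s)Q_{\rm in}(M_s)^\dag$ is within $2\gamma'$ of $P_s$, so step~2 block-encodes a contraction within $2\gamma'$ of $f(S)$. By Eq.~\eqref{eq:robust}, the full circuit block-encodes an operator $Z:\cH_0\to\cH_2$ with
\begin{equation}
\label{eq:Z}
 \|Z-g(S)K\|\le4t_{\rm out}\sqrt{2\gamma'}=\gamma .
\end{equation}
Below we use only $\|Z-g(S)K\|\le2\gamma$, which leaves room for finite precision in $J_s$.

\subsubsection{Proof of Theorem~\ref{thm:upper}}

\emph{Overlap with the ideal operation.} We claim that
\begin{equation}
\label{eq:overlap}
 \operatorname{Re}\tr[W^\dag\rho Z]\ge1-\delta^2/2 .
\end{equation}
Let $\Sigma=SS^\dag=\rho+\theta^2Y(\bI-\Pi)Y^\dag$, so that $\rho\le\Sigma\le\rho+\theta^2YY^\dag$. From $TK=K$ we get $\sign(S)K=\Sigma^{-1/2}X$. Together with $XW^\dag=\rho^{1/2}$, this gives
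\begin{equation}
 \tr[W^\dag\rho\sign(S)K]=\tr[\rho^{3/2}\Sigma^{-1/2}].
\end{equation}
For positive operators with $\operatorname{supp}\rho\subseteq\operatorname{supp}\Sigma$, the right-hand side does not increase when a channel is applied to both operators. This is Petz's monotonicity theorem~\cite{Petz} for the operator convex function $x^{3/2}$. We apply it to the measurement $\{\Lambda,\bI-\Lambda\}$, where $\Lambda$ is an optimal test in Eq.~\eqref{eq:mu}; a similar step appears in~\cite{BG}. Put $p=\tr[\Lambda\rho]\ge1-\delta^2/8$. Since $\tr[\Lambda\Sigma]\le p+\theta^2\mu=p+\delta^2/4$, keeping only the first outcome yields
\begin{equation}
\label{eq:step1}
 \tr[\rho^{3/2}\Sigma^{-1/2}]\ge\frac{p^{3/2}}{\sqrt{p+\delta^2/4}}\ge p-\frac{\delta^2}8\ge1-\frac{\delta^2}4 .
\end{equation}

Next we replace $\sign(S)$ by $g(S)=g(\Sigma^{1/2})\sign(S)$. Let $P_<$ project onto the eigenvalues of $\Sigma$ below $x_0^2$. Then $\tr[\rho P_<]\le\tr[\Sigma P_<]\le2^\nu x_0^2=\gamma^2$. H\"older's inequality and Eq.~\eqref{eq:g} give
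\begin{equation}
\label{eq:step2}
 \big|\tr[W^\dag\rho(\sign(S)-g(S))K]\big|
 \le\big\|\rho^{1/2}\big(\bI-g(\Sigma^{1/2})\big)\big\|_2
 \le\sqrt{\gamma^2+4\gamma^2}\le3\gamma .
\end{equation}
Replacing $g(S)K$ by $Z$ changes the trace by at most $2\gamma$. As $5\gamma=\delta^2/4$, Eq.~\eqref{eq:overlap} follows from Eqs.~\eqref{eq:step1} and~\eqref{eq:step2}.

\medskip
\emph{Recovery error.} We compare the pure output of the circuit with $\sign(\Omega)\ket\omega\otimes\ket0$. For the nested YK decoder, $X=\Omega$ and $\omega^{DB'}=X^\dag X$, so the overlap is
\begin{equation}
 \bra\omega W^\dag Z\ket\omega=\tr[X^\dag XW^\dag Z]=\tr[W^\dag\rho Z].
\end{equation}
For the nested Petz-like decoder, $\sign(\Omega)=W^\dag$ and $\omega^{DB'}=\rho$, and the reversed circuit block-encodes $Z^\dag$. The overlap is
\begin{equation}
 \bra\omega WZ^\dag\ket\omega=\tr[\rho WZ^\dag]=\tr[W^\dag\rho Z]^* .
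\end{equation}
In both cases, Eq.~\eqref{eq:overlap} bounds the trace distance between the two pure states by $\delta$. Tracing out everything except $RR'$ and using Lemma~\ref{lem:ideal} proves Eq.~\eqref{eq:error}.

\medskip
\emph{Number of calls.} We embed $\cH_1$ and $\cH_2$ in a common register by appending qubits in $\ket0$, and represent their direct sum with a flag qubit. The diagonal matrix in Eq.~\eqref{eq:JM} is block-encoded by rotating one ancilla, conditioned on the flag and on $\Pi$. The projector $\Pi$ is
\begin{equation}
 U^*\big(\ketbra00^{F'}\otimes\Phi^{A'R'}\big)U^\sT
 \qquad\text{or}\qquad
 U\big(\ketbra00^{F'}\otimes\Phi^{\hat BB'}\big)U^\dag ,
\end{equation}
so this takes two calls and $\cO(n)$ gates. The scale is kept in a register of $\log L$ qubits, and the average is formed by Hadamard gates on that register. Only $J_s$ has to be controlled on it, since $Q_{\rm in}$ is the same for all scales. In total there are $t=\cO(t_{\rm in}t_{\rm out})$ calls, $\cO(t)$ uses of a unitary realizing the controlled $J_s$ or of its inverse, and $\cO(t\ell)$ other gates. This proves Eq.~\eqref{eq:calls}.

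\medskip
\emph{Independent noise.} Now $Y$ is a scalar $y_0\le1$ times a tensor product of at most $n$ operators of constant size and an identity. Pad each factor to a square matrix and write it as $u_i\,\mathrm{diag}(y_i)\,v_i^\dag$, with $u_i,v_i$ unitary and $y_i\ge0$. Then $J_s$ is realized as follows.
\begin{enumerate}
 \item Apply $\bigotimes_iv_i^\dag$. On a basis state $\ket{z_1,z_2,\dots}$, compute $y=y_0\prod_iy_i(z_i)$ reversibly.
 \item Rotate the flag from $\ket0$ to $(s\ket0+y\ket1)/\sqrt{s^2+y^2}$, and uncompute $y$.
 \item Apply $\bigotimes_iv_i$ if the flag is $0$, and $\bigotimes_iu_i$ if it is $1$.
\end{enumerate}
The angle $\arctan(y/s)$ is Lipschitz in $y$ with constant $1/s\le2/x_0$. Also, $\log t=\cO(\ell)$. Arithmetic on $\cO(\ell)$ bits therefore makes the errors of all rotations sum to at most $\gamma$, which is the margin left after Eq.~\eqref{eq:Z}. Each use of $J_s$ costs $\mathrm{poly}(\ell)$ gates and reusable ancillas, and $\ell=\cO(n+\log(1/\delta))$. This proves Eq.~\eqref{eq:gates}. \qed

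\subsection{Proofs: the lower bounds}
\label{sec:prooflower}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

For later use, we allow $V_\cN$ to be any contraction, with $\bar\rF$ and $\rF_0$ defined by the same formulas. Purify the decoder to an isometry $\cA$ from $DB'$ to $R'$ and a workspace. It is a product of calls and of isometries that do not depend on $U$. Define
\begin{equation}
 \ket\varphi^{CRB'}=U\ket0^F\ket\Phi^{AR}\ket\Phi^{BB'},\qquad
 M=V_\cN^\dag\cA^\dag\,\Phi^{RR'}\cA V_\cN ,
\end{equation}
so that $\bar\rF=\bE_U\bra\varphi M\ket\varphi$.

\medskip
\emph{Integration by parts.} For anti-Hermitian $\Xi$, let $\partial_\Xi$ be the derivative at $\xi=0$ along $U\mapsto e^{\xi\Xi}U$, and extend it complex-linearly to all matrices $\Xi$. Then
\begin{equation}
\label{eq:der}
 \partial_\Xi U=\Xi U,\quad \partial_\Xi U^\dag=-U^\dag\Xi,\quad
 \partial_\Xi U^\sT=U^\sT\Xi^\sT,\quad \partial_\Xi U^*=-\Xi^\sT U^* .
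\end{equation}
By invariance of the Haar measure, every such derivative of a smooth function has mean zero. Let $e_{ij}=\ketbra ij$ act on $C$, and write $\partial_{ij}=\partial_{e_{ij}}$. The product rule gives
\begin{equation}
 0=\bE_U\sum_{i,j}\partial_{ij}\bra\varphi Me_{ji}\ket\varphi
 =\bE_U\sum_{i,j}\bra\varphi\big[Me_{ji}e_{ij}-e_{ij}Me_{ji}+(\partial_{ij}M)e_{ji}\big]\ket\varphi .
\end{equation}
The first term is $d_C\bar\rF$. For the second, $\sum_{i,j}e_{ij}Me_{ji}=\bI^C\otimes\tr_CM$ and $\varphi^{RB'}=\pi^{RB'}$, so its magnitude is $d_C\,\bE_U\tr[M\pi^{CRB'}]$. On the input $\pi^{CRB'}$, the reference is completely mixed and uncorrelated with $R'$, and thus $\tr[M\pi^{CRB'}]\le d_A^{-2}$. It follows that
\begin{equation}
\label{eq:SD}
 \bar\rF\le\frac1{d_A^2}+\bE_U\bigg|\frac1{d_C}\sum_{i,j}\bra\varphi(\partial_{ij}M)e_{ji}\ket\varphi\bigg| .
\end{equation}

Fix $U$. By Eq.~\eqref{eq:der}, a call on a register $\hat C$ contributes a term $\pm\cA''\tilde\Xi^{\hat C}\cA'$ to $\partial_\Xi\cA$. Here $\tilde\Xi=\Xi$ for $U$ and $U^\dag$, and $\tilde\Xi=\Xi^\sT$ for $U^*$ and $U^\sT$. The operators $\cA'$ and $\cA''$ are contractions that do not depend on $\Xi$ and act on neither $R$ nor $E$. For a controlled call, they absorb the projector on the control. The same call contributes $\mp\cA'^\dag\tilde\Xi^{\hat C}\cA''^\dag$ to $\partial_\Xi\cA^\dag$. It therefore contributes two terms $\pm\Gamma_1^\dag\tilde\Xi^{\hat C}\Gamma_2$ to $\partial_\Xi M$, where $(\Gamma_1,\Gamma_2)$ runs over the two orderings of
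\begin{equation}
 \Gamma=\cA'V_\cN,\qquad \Gamma'=\cA''^\dag\,\Phi^{RR'}\cA V_\cN .
\end{equation}
We bound the contribution of each such term to Eq.~\eqref{eq:SD}.

\medskip
\emph{Calls to $U$ or $U^\dag$.} The contribution is
\begin{equation}
 \frac1{d_C}\sum_{i,j}\bra\varphi\Gamma_1^\dag\ket i^{\hat C}\bra j^{\hat C}\Gamma_2\ket j^C\bra i^C\ket\varphi
 =\bra\varphi\Gamma_1^\dag\big(\bI^{C\to\hat C}\otimes O\big)\ket\varphi,
\end{equation}
where $O=d_C^{-1}\sum_j\bra j^{\hat C}\Gamma_2\ket j^C$ has input $RB'$. Its modulus is at most $\|O\|$. In both orderings, $\Gamma_2=\Gamma_0V_\cN$ for a contraction $\Gamma_0$ that does not act on $E$. For a unit vector $\ket v^{RB'}$, we have
\begin{equation}
 O\ket v=\bra\Phi^{\hat CC'}\,\Gamma_0V_\cN\,\ket\Phi^{CC'}\ket v .
\end{equation}
Hence $\|O\ket v\|^2$ is the entanglement fidelity of the following recovery from $\cN$: append $\ket v$, apply $\Gamma_0$, and keep $\hat C$. This map is completely positive and trace non-increasing, and completing it to a channel cannot lower the fidelity. Thus $\|O\|\le\sqrt{\rF_0(\cN)}$.

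\medskip
\emph{Calls to $U^*$ or $U^\sT$.} Since $e_{ij}^\sT=e_{ji}$, the contribution is
\begin{equation}
 \frac1{d_C}\sum_{i,j}\bra\varphi\Gamma_1^\dag\ket j^{\hat C}\bra i^{\hat C}\Gamma_2\ket j^C\bra i^C\ket\varphi
 =\frac1{d_C}\sum_j\langle l_j\ket{r_j}.
\end{equation}
Here $\ket{l_j}=\bra j^{\hat C}\Gamma_1\ket\varphi$, so $\sum_j\|\ket{l_j}\|^2\le1$. Expanding $\ket\varphi$ and using $\sum_i\bra iV\ket{\alpha,\beta}\bra i=\bra{\alpha,\beta}V^\sT$, we find
\begin{equation}
 \ket{r_j}=\frac1{\sqrt{d_Ad_B}}\sum_\beta\ket{r_{j\beta}},\qquad
 \ket{r_{j\beta}}=\sum_\alpha\big(\bra{\alpha,\beta}V^\sT\big)^{\hat C}\,\Gamma_2\ket j^C\ket\alpha^R\ket\beta^{B'} .
\end{equation}
We show that $\|\ket{r_{j\beta}}\|\le1$ in both orderings.
\begin{itemize}
 \item If $\Gamma_2=\Gamma$, it does not act on $R$, so the terms with different $\alpha$ are orthogonal. Their squared norms sum to at most $\|V^\sT\Gamma\ket{j,\beta}\|^2\le1$.
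 \item If $\Gamma_2=\Gamma'$, we use $\bra\Phi^{RR'}\ket\alpha^R=d_A^{-1/2}\bra\alpha^{R'}$. The term with index $\alpha$ has norm at most $d_A^{-1/2}w_\alpha$, where $w_\alpha=\|\bra\alpha^{R'}\cA V_\cN\ket{j,\beta}\|$ and $\sum_\alpha w_\alpha^2\le1$. The triangle and Cauchy--Schwarz inequalities give the claim.
\end{itemize}
Therefore $\|\ket{r_j}\|\le\sqrt{d_B/d_A}$. By the Cauchy--Schwarz inequality over $j$, the contribution has modulus at most $\sqrt{d_B/(d_Ad_C)}=2^{-(n+k-b)/2}$.

Inserting two terms per call into Eq.~\eqref{eq:SD} proves Eq.~\eqref{eq:lower}. \qed

\subsubsection{Proof of Corollary~\ref{cor:lower}}

Let the noise erase the last $m=\max\{0,\lfloor(n-k+b)/2\rfloor-4\}$ qubits, and let $\epsilon_U=\|\omega^{RE}-\pi^R\otimes\pi^E\|_1$. If $m=0$, then $\epsilon_U=0$. Otherwise, $H_{\min}(C'|E)=n-2m\ge k-b+8$, and Eq.~\eqref{eq:haar} gives $\bE_U\epsilon_U\le1/16$. In both cases,
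\begin{equation}
 \bar\rF\ge1-\bE_U\Delta\ge1-\sqrt{\bE_U\epsilon_U}-\tfrac14\ge\tfrac12 .
\end{equation}
Since $4^{-k}\le1/4$ and $\rF_0=4^{-m}$, Theorem~\ref{thm:lower} implies $t_1+t_2\ge\frac18\min\{2^m,2^{(n+k-b)/2}\}$. The claim follows from $m\ge(n-k+b)/2-5$. \qed

\subsubsection{Proof of Proposition~\ref{prop:delta}}

We hide a unitary in a branch of small amplitude, an idea also used for lower bounds in~\cite{UNWT}. Let $\sigma_z$ be the Pauli $Z$ operator. For small $\xi>0$ and $j\in\{0,1\}$, put
\begin{equation}
 U_j=\exp\big[\xi\,(\sigma_z^j)^A\otimes(\ketbra{11}{00}-\ketbra{00}{11})^F\big].
\end{equation}
Both encoders decouple exactly, and $\|U_0-U_1\|\le2\xi$. After the erasure, the state is
\begin{equation}
 \cos^2\!\xi\ \Phi\otimes\ketbra00+\sin^2\!\xi\ \sigma_z^j\Phi\sigma_z^j\otimes\ketbra11 ,
\end{equation}
where $\sigma_z^j$ may be taken to act on $R$.

Suppose that the decoder makes at most $1/(4\xi)$ calls. Let $\varrho_j$ be its output on $\Phi\otimes\ketbra11$ when it calls $U_j$. Exchanging the calls one at a time gives $\frac12\|\varrho_0-\varrho_1\|_1\le1/2$. The fidelities on the second branch are $\bra\Phi\varrho_0\ket\Phi$ and $\bra\Phi\sigma_z\varrho_1\sigma_z\ket\Phi$. Since $\ket\Phi$ and $\sigma_z\ket\Phi$ are orthogonal, these sum to at most $3/2$. Hence $\Delta\ge\frac14\sin^2\xi$ for one of the two encoders. Choosing $\sin^2\xi=8\delta$ contradicts $\Delta\le\delta$. \qed

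\subsection{Proofs: the exponent for random codes}
\label{sec:proofiid}

We prove Theorem~\ref{thm:iid}. For a constant $c>0$, let $P^D$ project onto the eigenvalues of $\cN(\pi)$ between $2^{-NH_D-c\sqrt N}$ and $2^{-NH_D+c\sqrt N}$. Define $P^E$ in the same way from $\bar\cN(\pi)$ and $H_E$. Their ranks are at most $2^{NH_D+c\sqrt N}$ and $2^{NH_E+c\sqrt N}$. Put
\begin{equation}
 \zeta_U=\|(\bI-P^DP^E)\ket\omega\|^2 .
\end{equation}
The channel input averages to $\pi^C$ over $U$. Chebyshev's inequality therefore gives $\bE_U\zeta_U=\cO(c^{-2})$, with a constant depending only on $\cN_1$.

\medskip
\emph{Upper bound.} The asymptotic equipartition property~\cite{TCR} gives $H^\eta_{\min}(C'|E)\ge NI-\cO(\sqrt N)$ for each fixed $\eta\in(0,1)$. By Eq.~\eqref{eq:haar} and $k-b\le N(I-a)$, the mean decoupling error tends to zero. We apply Theorem~\ref{thm:upper} with accuracy $\delta/3$. The nested YK decoder with $\mu=2^{n+k-b}$ then has mean error at most $\delta$ for large $N$.

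For the nested Petz-like decoder, let $\Lambda$ project onto the support of the $DB'$ marginal of $P^DP^E\ket\omega$. It satisfies $\Lambda\le P^D$ and has rank at most $d_A\tr P^E$. Hence
\begin{equation}
 \frac1{d_A}\tr\big[\Lambda(\cN(\bI)\otimes\bI^{B'})\big]\le\tr P^E\cdot2^{n-NH_D+c\sqrt N}\le2^{n-NI+2c\sqrt N}.
\end{equation}
As $(\bI-\Lambda)P^DP^E\ket\omega=0$, we also have $\tr[\Lambda\omega^{DB'}]\ge1-\zeta_U$. So $\mu=2^{n-NI+2c\sqrt N}$ is an upper bound on $\mu_2$ whenever $\zeta_U\le\delta^2/72$. For large enough $c$, Markov's inequality shows that this fails with probability at most $\delta/3$. The mean error is then at most $\delta$ for large $N$.

Neither choice of $\mu$ depends on $U$, so both decoders are black-box decoders. Taking the cheaper one gives the upper bound in Eq.~\eqref{eq:iid}.

\medskip
\emph{Lower bound.} A decoder with $\bE_U\Delta\le1/4$ has $\bar\rF\ge3/4$. Replace $V_\cN$ by the contraction $P^DP^EV_\cN$, and denote the resulting quantities by $\bar\rF'$ and $\rF_0'$. Choose $c$ so that $\bE_U\zeta_U\le1/100$. The triangle inequality in mean square gives $\sqrt{\bar\rF'}\ge\sqrt{\bar\rF}-1/10$, and thus $\bar\rF'\ge1/2$.

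Consider the vector $P^DP^EV_\cN\ket\Phi^{CC'}$. Its marginal on $E$ is at most $P^E\bar\cN(\pi)P^E$. Its marginal on $DC'$ has the same non-zero eigenvalues and is supported on $P^D\otimes\bI$, so it is at most $2^{-NH_E+c\sqrt N}P^D\otimes\bI$. For any channel $\cR$, we have $\bra\Phi\cR(P^D)\otimes\bI\ket\Phi=\tr P^D/d_C$. Therefore
\begin{equation}
 \rF_0'\le2^{NI-n+2c\sqrt N}.
\end{equation}
Theorem~\ref{thm:lower} was proved for contractions, and it now yields
\begin{equation}
 t_1+t_2\ge\tfrac18\min\big\{2^{(n+k-b)/2},\ 2^{(n-NI)/2-c\sqrt N}\big\}.
\end{equation}
This is the lower bound in Eq.~\eqref{eq:iid}. \qed

\section{Summary and outlooks}
\label{sec:summary}

We have constructed two decoders that attain the recovery error $\sqrt\epsilon+\delta$ under the decoupling condition. For any isometric encoder and any known noise, the cheaper one makes $2^{(n-|k-b|)/2}/\delta$ calls, up to polynomial factors. For independent noise, the remaining gates add only a polynomial overhead. Among black-box decoders, this exponent is optimal in the worst case. The same decoders attain the optimal exponent for Haar-random codes on each memoryless channel, in the range of rates covered by Theorem~\ref{thm:iid}.

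Several questions remain. The correct power of $1/\delta$ lies between $1/2$ and $1$, and we have not determined it. For correlated noise, our bound on the number of calls still holds, but the gate count depends on the cost of $J_s$. It would be useful to know for which correlated channels this cost is polynomial. Finally, the lower bounds do not constrain a decoder that reads a description of the encoder. Any improvement of the worst-case exponent has to exploit such a description.

\end{document}
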